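# HOW MANY PENCILS OF LINES CHARACTERIZE $C^{1,1}$ FUNCTIONS VIA LOWER DIRECTIONAL DERIVATIVES?

Claude

*Autonomous unpublished manuscript*

*Abstract.* Bednařík and Pastor characterized $C^{1,1}$ functions by an inequality for lower Dini derivatives along all lines. We impose this inequality, locally at every point of $\mathbb R^N$, $N\ge2$, only along the lines meeting a finite set $P\subset\mathbb R^N$. We prove that the smallest $P$ for which the characterization survives has exactly $N(N+1)/2+2$ points. We also find the exact minimum when the characterization has to survive small perturbations of $P$. It is expressed by the Radon–Hurwitz numbers, with exceptional values for $N=3,7,15$.

*Keywords:* $C^{1,1}$ function, $\tilde\ell$-stability, pencil of lines, quadric cone, Radon–Hurwitz number

*MSC 2020:* 26B05, 49J52, 15A63

## 1. Introduction

Bednařík and Pastor [2] proved that a function is $C^{1,1}$ near a point as soon as it is $\tilde\ell$-stable there. Their hypothesis and their proof involve every line passing near the point. We ask how far this family of lines can be reduced when it has to consist of pencils, that is, of all lines through finitely many centres.

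Throughout, $N\ge2$ and
$$M=\tfrac12N(N+1),\qquad K=\tfrac12(N+1)(N+2).$$
Functions $f\colon\mathbb R^N\to\mathbb R$ are not assumed to be continuous or measurable. The symbol $C^{1,1}$ means that the Fréchet derivative $Df$ exists and is locally Lipschitz. With
$$f^\ell(x;h)=\liminf_{t\to0+}\frac{f(x+th)-f(x)}{t},$$
$\tilde\ell$-stability at $x_0$ requires that, for some $L>0$ and all $y,z$ near $x_0$,
$$|f^\ell(z;z-y)-f^\ell(y;z-y)|\le L\|z-y\|^2. \tag{1.1}$$
Finiteness of both derivatives is regarded as part of (1.1).

**Definition 1.1.** Let $P\subset\mathbb R^N$ be finite and nonempty. A function $f$ is *$P$-stable at $x_0$* if, for some neighborhood $U$ of $x_0$ and some $L>0$, (1.1) holds whenever $y,z\in U$ lie on a line meeting $P$. We call $P$ a *test set* if every function which is $P$-stable at all points of $\mathbb R^N$ is $C^{1,1}$. A test set is *robust* if it remains a test set after every sufficiently small displacement of its points.

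For $l=2^{4a+b}c$ with $c$ odd and $0\le b\le3$, the Radon–Hurwitz number is $\rho(l)=8a+2^b$. Put
$$d_N=\begin{cases}1,&N\text{ even},\\ \min\{\rho(l)+1,\ l\},&N=2l-1.\end{cases}$$
For odd $N$ this differs from $\rho(l)+1$ only when $N=3,7,15$. We will show that the smallest test set has $M+2$ points (Theorem 3.1), and that the smallest robust test set has $K-d_N$ points (Theorem 4.1). Some values are:

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 11 | 15 | 31 |
|---|---|---|---|---|---|---|---|---|---|
| test set | 5 | 8 | 12 | 17 | 23 | 30 | 68 | 122 | 498 |
| robust test set | 5 | 8 | 14 | 19 | 27 | 32 | 75 | 128 | 518 |

The counterexamples behind both lower bounds are twice differentiable everywhere.

Let $S_m$ be the space of real symmetric $m\times m$ matrices, and write $Q[u]=\langle Qu,u\rangle$. Our main tool is the following notion.

**Definition 1.2.** A point $x\in\mathbb R^N$ is a *vertex* for $P$ if there is a nonzero $Q\in S_N$ with $Q[p-x]=0$ for all $p\in P$. Equivalently, the matrices $(x-p)(x-p)^T$, $p\in P$, do not span $S_N$.

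For families of parallel lines, conditions of this kind are well known. They occur in the uniform estimates of de Leeuw and Mirkil [6] and in the work of Boman [4]. Extending the latter, Neelon [10] showed that continuous derivatives up to order $k$ in prescribed directions force a locally bounded function to be $C^k$ exactly when no nonzero form of degree $k$ vanishes on those directions. Section 2 adapts this principle to pencils and to arbitrary functions. The directions now vary with the point, and the counts in Sections 3 and 4 come from global obstructions which parallel lines do not have.

Finitely many pencils were used by Globevnik [8] to test a different property, holomorphic extendibility. In complex projective geometry, sets of vertices are studied as Weddle loci, see [5]. We know of no earlier determination of either of our two numbers.

Two published results will be needed. The first is the one-dimensional case of the Bednařík–Pastor theorem.

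**Lemma 1.1** [2, Theorem 2.1]. *If a real function on an open interval satisfies (1.1) for all $y,z$ in that interval, then it has an $L$-Lipschitz derivative.*

Hence, if $U$ in Definition 1.1 is an open ball and the line $a+\mathbb Rh$ meets $P$, then $t\mapsto f(a+th)$ has an $L\|h\|^2$-Lipschitz derivative on $\{t: a+th\in U\}$.

A linear subspace of $S_m$ is called *nonsingular* if all its nonzero elements are invertible.

**Lemma 1.2.** (i) (Adams, Lax and Phillips [1]) *A nonsingular subspace of $S_{2l}$ has dimension at most $\rho(l)+1$.*

(ii) (Hurwitz and Radon, see [1]) *There are real $l\times l$ matrices $B_1,\dots,B_{\rho(l)}$ such that $\sum a_iB_i$ is orthogonal whenever $\sum a_i^2=1$.*

## 2. Regularity properties of $P$-stable functions

We begin with continuity, which is not part of the hypothesis.

**Lemma 2.1.** *Let $f$ be $P$-stable at $x_0$, and let the vectors $p-x_0$, $p\in P$, span $\mathbb R^N$. Then $f$ is Lipschitz near $x_0$.*

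*Proof.* An affine change of variables affects only the constant in (1.1). We may thus assume that $x_0=0$, that $P$ contains the standard basis $e_1,\dots,e_N$, and that $U$ is an open ball. Put
$$\lambda(u)=1+u_1+\dots+u_N,\qquad g(u)=\lambda(u)f\bigl(u/\lambda(u)\bigr).$$
Choose $\delta>0$ so that $\lambda(u)\ge\frac12$ and $u/\lambda(u)\in U$ on the cube $[-\delta,\delta]^N$.

Consider a segment in this cube parallel to $e_i$. Along it, $w=u-\lambda(u)e_i$ is a constant nonzero vector and $\lambda$ is a unit speed parameter. Moreover,
$$g=\lambda\varphi(1/\lambda),\qquad\text{where }\varphi(s)=f(e_i+sw).$$
By Lemma 1.1, $\varphi'$ is $L\|w\|^2$-Lipschitz. Therefore $dg/d\lambda$ is Lipschitz, with derivative $\lambda^{-3}\varphi''(1/\lambda)$ almost everywhere. Its Lipschitz constant is thus bounded by a number $L'$ independent of the segment.

A function $\psi$ on $[-\delta,\delta]$ with an $L'$-Lipschitz derivative satisfies
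$$\sup|\psi|\le\max|\psi(\pm\delta)|+\tfrac12L'\delta^2,\qquad \sup|\psi'|\le\delta^{-1}\sup|\psi|+2L'\delta .$$
The first inequality, used in each variable in turn, bounds $g$ on the cube in terms of its values at the $2^N$ corners. The second then bounds all partial derivatives of $g$, so $g$ is Lipschitz. Since $u\mapsto u/\lambda(u)$ is a diffeomorphism near $0$, the assertion follows. □

**Lemma 2.2.** *Let $x_0$ be a vertex for $P$. Then there is a compactly supported, everywhere twice Fréchet differentiable function $f$ which satisfies (1.1), with a single constant $L$, on all lines meeting $P$, and which is not $C^{1,1}$ on any neighborhood of $x_0$.*

*Proof.* Assume $x_0=0$ and take $Q$ from Definition 1.2. We also need a unit vector $v$ with $Q[v]=0$. If $P$ contains some $p\ne0$, take $v=p/\|p\|$. If $P=\{0\}$, choose $Q$ indefinite.

We use truncations of the classical example $Q[u]\log\|u\|$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For integers $j\ge2$ define
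$$\theta_j(u)=j\,\chi\bigl(j^{-1}\log(4^j\|u\|)\bigr),\quad \theta_j(0)=j,\qquad g_j(u)=\theta_j(u)Q[u].$$
These functions are smooth and supported in $\{\|u\|<4^{-j}\}$. Let $C$ denote constants independent of $j$. We have $0\le\theta_j\le j$, $\|D\theta_j(u)\|\le C\|u\|^{-1}$ and $\|D^2\theta_j(u)\|\le C\|u\|^{-2}$. Hence
$$|g_j|+\|Dg_j\|\le Cj4^{-j},\qquad \|D^2g_j-2\theta_jQ\|\le C. \tag{2.1}$$

The closed balls $U_j$ with centres $2^{-j}v$ and radii $4^{-j}$ are pairwise disjoint. Choose $j_0\ge 2$ so that they miss $P$ for $j\ge j_0$, and put
$$f(x)=\sum_{j\ge j_0}g_j(x-2^{-j}v).$$
The series converges in $C^1$, and $f$ is smooth outside $0$. By (2.1), $\|Df(x)\|\le Cj2^{-j}\|x\|$ on $U_j$, while $Df=0$ outside the balls. So $f$ is twice differentiable at $0$ as well. On the other hand, $D^2f(2^{-j}v)=2jQ$, so $Df$ is not Lipschitz near $0$.

Let $x\in U_j$, $p\in P$ and $h=(x-p)/\|x-p\|$. If $p=0$, then $h$ is within $C2^{-j}$ of $v$. Otherwise it is within $C2^{-j}$ of $-p/\|p\|$. In both cases $|Q[h]|\le C2^{-j}$, and (2.1) gives
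$$|D^2g_j(x-2^{-j}v)[h]|\le C(1+j2^{-j})\le L$$
for a suitable $L$. Since the supports are disjoint, every partial sum of the series satisfies (1.1) with this $L$ on every line meeting $P$. The inequality passes to the $C^1$ limit. □

We can now decide exactly where the theorem of [2] remains valid.

**Theorem 2.1.** *Every function which is $P$-stable at $x_0$ is $C^{1,1}$ near $x_0$ if and only if $x_0$ is not a vertex for $P$. Moreover, $P$ is a test set if and only if it has no vertex.*

*Proof.* Lemma 2.2 gives necessity in both assertions. Suppose that $x_0$ is not a vertex and that $f$ is $P$-stable at $x_0$. The vectors $p-x_0$ span $\mathbb R^N$, since otherwise the square of a nonzero linear form would vanish on them. By Lemma 2.1 we may take for $U$ an open ball on which $f$ is continuous.

Choose $p_1,\dots,p_M\in P$ and an open ball $B\ni x_0$ with $\overline B\subset U$ such that the matrices $(x-p_r)(x-p_r)^T$ form a basis of $S_N$ for every $x\in B$. Fix $p=p_r$. For small $t$ and all $x\in B$, Lemma 1.1 yields
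$$|f(x+t(x-p))+f(x-t(x-p))-2f(x)|\le Lt^2\|x-p\|^2. \tag{2.2}$$
For $\phi\in C_c^\infty(B)$, the function
$$J(t)=\int f(x+t(x-p))\phi(x)\,dx=(1+t)^{-N}\int f(x)\,\phi\Bigl(\frac{x+tp}{1+t}\Bigr)dx$$
is smooth near $0$. By (2.2), $|J''(0)|\le L\int\|x-p\|^2|\phi(x)|\,dx$.

Furthermore, $J''(0)=\langle T_p,\phi\rangle$, where $T_p$ is the distribution
$$T_p=\sum_{i,j}(x-p)_i(x-p)_j\,\partial_i\partial_jf .$$
Indeed, this identity is clear for smooth $f$, and both sides are continuous under locally uniform convergence of $f$ on $U$. Consequently $T_p\in L^\infty(B)$.

By Cramer's rule, each $\partial_i\partial_jf$ is a combination of $T_{p_1},\dots,T_{p_M}$ with coefficients smooth on $B$. Thus the continuous function $f$ has locally bounded second distributional derivatives on $B$, and so it is $C^{1,1}$ there. □

## 3. Cardinality of test sets

The lower bound comes from following a sign around a triangle.

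**Lemma 3.1.** *Let $P=\{p_1,\dots,p_{M+1}\}$. Then one of the segments $[p_1,p_2]$, $[p_2,p_3]$, $[p_3,p_1]$ contains a vertex for $P$.*

*Proof.* Identify $S_N$ with $\mathbb R^M$, and let $X(x)$ be the $M\times(M+1)$ matrix with columns $(x-p_r)(x-p_r)^T$. Let $c_r(x)$ be $(-1)^r$ times the minor obtained by deleting the $r$-th column. If $x$ is not a vertex, then $X(x)$ has rank $M$, and its kernel is spanned by the nonzero vector $c(x)=(c_1(x),\dots,c_{M+1}(x))$.

Suppose that $[p_i,p_j]$, $i\ne j$, contains no vertex. For $x_t=(1-t)p_i+tp_j$ we have
$$x_t-p_i=t(p_j-p_i),\qquad x_t-p_j=-(1-t)(p_j-p_i).$$
So the nonzero vector $(1-t)^2e_i-t^2e_j\in\mathbb R^{M+1}$ lies in the kernel of $X(x_t)$. It follows that
$$c(x_t)=\mu(t)\bigl((1-t)^2e_i-t^2e_j\bigr),\qquad 0\le t\le1,$$
where $\mu$ is continuous and has no zero. Hence $c_i(p_i)=\mu(0)$ and $c_j(p_j)=-\mu(1)$ have opposite signs. But the three numbers $c_1(p_1)$, $c_2(p_2)$, $c_3(p_3)$ cannot have pairwise opposite signs. □

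One more point is enough, provided that the points are chosen on a suitable curve.

**Lemma 3.2.** *Let $\gamma(t)=(t,t^2,t^4,\dots,t^{2^{N-1}})$. The set $P=\{\gamma(1),\gamma(2),\dots,\gamma(M+2)\}$ has no vertex.*

*Proof.* Substitute $x=\gamma(t)$ into the $K$ monomials of degree at most two. By uniqueness of binary expansions, the only pairs giving the same power of $t$ are $x_i^2$ and $x_{i+1}$, $1\le i<N$. So exactly $K-(N-1)=M+2$ different powers occur.

Suppose that $x_0$ is a vertex, with matrix $Q$, and put $F(x)=Q[x-x_0]$. The polynomial $F\circ\gamma$ has at most $M+2$ terms and at least $M+2$ positive roots. By Descartes' rule of signs it is identically zero. Therefore
$$F(x)=\sum_{i=1}^{N-1}a_i(x_{i+1}-x_i^2).$$
Since $F\ne0$, there is a largest $i$ with $a_i\ne0$. For this index, $\partial F/\partial x_{i+1}=a_i$ everywhere, which contradicts $DF(x_0)=0$. □

This gives our first main result.

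**Theorem 3.1.** *For $N\ge2$, the least cardinality of a test set in $\mathbb R^N$ is*
$$\frac{N(N+1)}2+2.$$

*Proof.* A vertex for a set is a vertex for each of its subsets. By Lemma 3.1, every set with at most $M+1$ points therefore has a vertex. The set in Lemma 3.2 has none. Now apply Theorem 2.1. □

## 4. Cardinality of robust test sets

For $x\in\mathbb R^N$ write $\hat x=(x,1)\in\mathbb R^{N+1}$, and put
$$W(P)=\{A\in S_{N+1}: A[\hat p]=0\text{ for all }p\in P\}.$$
Through $x\mapsto A[\hat x]$, this is the space of polynomials of degree at most two which vanish on $P$. Clearly
$$\dim W(P)\ge K-|P|. \tag{4.1}$$

**Lemma 4.1.** *$P$ is a robust test set if and only if $W(P)$ is nonsingular.*

*Proof.* First, $x$ is a vertex if and only if $A\hat x=0$ for some nonzero $A\in W(P)$. Indeed, given $Q$, define $A[(y,s)]=Q[y-sx]$. Conversely, if $A\hat x=0$, then $A[\hat y]=Q[y-x]$ for all $y$, where $Q$ is the upper left $N\times N$ block of $A$. Here $Q\ne0$ because $A\neq0$.

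If $P$ is not a robust test set, Theorem 2.1 gives sets $P_j$, converging to $P$ point by point, each of which has a vertex. Choose singular $A_j\in W(P_j)$ of norm one. Any accumulation point of $(A_j)$ is a nonzero singular element of $W(P)$.

Conversely, let $A\in W(P)$ and $v\in\mathbb R^{N+1}$ be nonzero with $Av=0$. There are invertible matrices $G$, arbitrarily close to the identity, such that the last coordinate of $Gv$ is nonzero. For $p\in P$, the vector $G\hat p$ is a nonzero multiple of $(p',1)$ with $p'$ close to $p$. Let $P'$ be the set of these points $p'$. Then $(G^{-1})^TAG^{-1}$ belongs to $W(P')$ and annihilates $Gv$. So $P'$ has a vertex and is not a test set. □

A *common zero* of a subspace $W\subset S_m$ is a vector $z\ne0$ with $A[z]=0$ for all $A\in W$. The space $W(P)$ always has one. This imposes a restriction which is not contained in Lemma 1.2 and which accounts for the exceptional dimensions. We use the basic properties of Stiefel–Whitney classes, as in the classical argument of Stiefel in [9, §4].

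**Lemma 4.2.** *If a nonsingular subspace $W\subset S_{2l}$ has a common zero, then $\dim W\le l$.*

*Proof.* Otherwise we may assume that $\dim W=l+1$. Let $\Sigma$ be the unit sphere of $W$, and let $z$ be a common zero. For $A\in\Sigma$, let $E(A)$ be the sum of the eigenspaces of $A$ with positive eigenvalues. Then $E(A)$ depends continuously on $A$, and $\mathbb R^{2l}=E(A)\oplus E(-A)$ orthogonally. As $\Sigma$ is connected, $\dim E(A)=l$.

Let $z(A)$ be the orthogonal projection of $z$ onto $E(A)$, so that $z=z(A)+z(-A)$. Neither summand vanishes, since $A[z]=0$ and $A$ is definite on each of $E(\pm A)$. Let $E'(A)$ be the orthogonal complement of $z(A)$ in $E(A)$. These spaces form a vector bundle of rank $l-1$ over $\Sigma$, and
$$\mathbb R^{2l}=E'(A)\oplus E'(-A)\oplus\mathbb Rz(A)\oplus\mathbb Rz(-A). \tag{4.2}$$

A closed hemisphere $H\subset\Sigma$ is contractible, so $E'$ has a continuous frame $s_1,\dots,s_{l-1}$ over $H$. Extend each $s_i$ to a continuous section of $E'$ over $\Sigma$, by Tietze's theorem followed by projection onto $E'(A)$. Put
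$$u_i(A)=s_i(A)+s_i(-A)\quad(i<l),\qquad u_l(A)=z,\qquad v(A)=z(A)-z(-A).$$
The maps $u_i$ are even and $v$ is odd.

These $l+1$ vectors are linearly independent for every $A$. By symmetry it is enough to check this for $A\in H$. There $u_1,\dots,u_{l-1}$ lie in the first two summands of (4.2) and have independent components in the first, while $u_l$ and $v$ span the last two summands.

Pass to $\Sigma/\{\pm1\}=\mathbb{RP}^l$. The $u_i$ span a trivial subbundle of rank $l$ in $\mathbb{RP}^l\times\mathbb R^{2l}$, and $v$ spans a copy of the tautological line bundle. The orthogonal complement $R$ of their sum has rank $l-1$. In $H^*(\mathbb{RP}^l;\mathbb Z_2)=\mathbb Z_2[a]/(a^{l+1})$, the Whitney product formula gives
$$w(R)=(1+a)^{-1}=1+a+\dots+a^l.$$
Thus $w_l(R)\ne0$, which is impossible for a bundle of rank $l-1$. □

In the other direction, we produce robust test sets from nonsingular spaces. The curve of Lemma 3.2 appears again.

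**Lemma 4.3.** *Let $1\le d\le N-1$. If $S_{N+1}$ has a nonsingular subspace of dimension $d$ with a common zero, then there is a robust test set with $K-d$ points.*

*Proof.* Let $A_1,\dots,A_d$ be a basis of the subspace, let $z$ be a common zero, and put $m=N-d\ge1$. By nonsingularity the linear forms $2\langle A_iz,\cdot\rangle$ are independent, and they vanish at $z$. Choose linear coordinates $(x,s)\in\mathbb R^N\times\mathbb R$ in which $z=(0,1)$ and these forms are $x_{m+1},\dots,x_N$. The quadratic forms given by the $A_i$ become
$$s\,x_{m+i}-q_i(x),\qquad i=1,\dots,d, \tag{4.3}$$
where the $q_i$ are quadratic forms on $\mathbb R^N$.

Now let $q=(q_1,\dots,q_d)$ range over all $d$-tuples of quadratic forms, and let $W_q\subset S_{N+1}$ be the span of (4.3). The set $\Omega$ of those $q$ for which $W_q$ is nonsingular is nonempty. It is open by compactness of the unit sphere of $\mathbb R^d$. Put
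$$Z_q=\{x\in\mathbb R^N: x_{m+i}=q_i(x),\ i=1,\dots,d\}.$$
By the implicit function theorem, $Z_q$ is parametrized near $0$ by an analytic map $\sigma_q(\xi)=(\xi,\eta(\xi))$, $\xi\in\mathbb R^m$, with $\eta(0)=0$. The equation $\eta=q(\xi,\eta)$ determines the homogeneous parts of $\eta$ recursively. In particular, all Taylor coefficients of $\sigma_q$ at $0$ are polynomials in the coefficients of $q$.

Let $V$ be the span of the $K-d$ monomials
$$1,\qquad x_1,\dots,x_m,\qquad x_ix_j\quad(1\le i\le j\le N),$$
which we denote by $F_1,\dots,F_{K-d}$. For the special tuple $q_i^*=x_{m+i-1}^2$ we have
$$\sigma_{q^*}(\xi)=(\xi_1,\dots,\xi_m,\xi_m^2,\xi_m^4,\dots,\xi_m^{2^d}).$$
By uniqueness of binary expansions, the compositions $F_r\circ\sigma_{q^*}$ are pairwise different monomials $\xi^{\alpha_r}$.

Let $\Delta(q)$ be the determinant whose $(r,r')$ entry is the coefficient of $\xi^{\alpha_{r'}}$ in $F_r\circ\sigma_q$. This is a polynomial in $q$, and $\Delta(q^*)=1$. Hence it does not vanish identically on the open set $\Omega$. Fix $q\in\Omega$ with $\Delta(q)\ne0$.

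No nonzero element of $V$ vanishes on $Z_q$, so the evaluations at points of $Z_q$ span the dual of $V$. Choose a set $P\subset Z_q$ of $K-d$ points whose evaluations form a basis of this dual. Every polynomial of degree at most two is the sum of an element of $V$ and a linear combination of the polynomials $x_{m+i}-q_i(x)$. It vanishes on $P$ exactly when the first summand is zero. Thus $W(P)=W_q$, and Lemma 4.1 applies. □

We arrive at our second main result.

**Theorem 4.1.** *For $N\ge2$, the least cardinality of a robust test set in $\mathbb R^N$ is*
$$\frac{(N+1)(N+2)}2-d_N .$$
*This is also the least $k$ for which the $k$-tuples forming a test set have positive Lebesgue measure in $(\mathbb R^N)^k$.*

*Proof.* Let $P$ be a robust test set. By Lemma 4.1, $W(P)$ is nonsingular. If $N$ is even, the determinant is an odd function on $S_{N+1}$. It then vanishes somewhere on the unit circle of every two-dimensional subspace, so $\dim W(P)\le1$. If $N=2l-1$, Lemmas 1.2 (i) and 4.2 give $\dim W(P)\le\min\{\rho(l)+1,l\}$. In both cases (4.1) yields $|P|\ge K-d_N$.

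To attain this bound we apply Lemma 4.3 with $d=d_N$. For even $N$, take the span of any invertible indefinite matrix in $S_{N+1}$.

For $N=2l-1$ we have $l\ge2$, so $d\le l\le N-1$. Since $d-1\le\rho(l)$, Lemma 1.2 (ii) provides the standard Clifford system (compare [1], [7])
$$A(a)=\begin{pmatrix}a_0I&B(a)\\ B(a)^T&-a_0I\end{pmatrix},\qquad B(a)=\sum_{i=1}^{d-1}a_iB_i,\qquad a=(a_0,\dots,a_{d-1})\in\mathbb R^d .$$
As $A(a)^2=\|a\|^2I$, these matrices form a nonsingular space of dimension $d$. Take a unit vector $v\in\mathbb R^l$. Since $d-1<l$, there is a unit vector $u$ orthogonal to $B_1v,\dots,B_{d-1}v$. Then
$$A(a)[(u,v)]=a_0(\|u\|^2-\|v\|^2)+2\langle u,B(a)v\rangle=0$$
for all $a$. So $(u,v)$ is a common zero, and the first assertion is proved.

By Theorem 2.1 and the Tarski–Seidenberg theorem, the $k$-tuples forming a test set constitute a semialgebraic set. Such a set has positive measure exactly when it has nonempty interior, see [3, Chapter 2]. Every nonempty open set contains a tuple with distinct entries. Hence the interior is nonempty exactly when there is a robust test set with $k$ points. □

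**Remark 1.** The obstruction in Theorem 3.1 is global. For one prescribed point $x_0$, the $M$ centres $x_0+e_i+e_j$, $i\le j$, suffice by Theorem 2.1. However, the number $M+2$ does not change if $\mathbb R^N$ is replaced by any nonempty open convex domain which is required to contain $P$. The vertex found in Lemma 3.1 lies in that domain, and so does a suitable affine image of the set in Lemma 3.2.
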